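# A Short Proof of the Generalization Bound for Model-based Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-based algorithm configurators tune the parameters of a solver on a sample of problem instances. Chen, Yao and Yin (NeurIPS 2025) bounded the generalization error of such a configurator through a stability analysis of its random forests, its local search and its whole trajectory. We give a half-page proof of their theorem whose only external tool is Hoeffding's inequality. The proof examines only the last local search: at temperature $\tau$, its output has density at most $e^{2/\tau}$, whatever the data. With $m$ instances, the expected generalization error is therefore at most $\sqrt{(1+1/\tau)/m}$. This implies the original bound and removes its dependence on the number of iterations, the number of trees, the dimension and the mixing rate.

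## 1 Introduction

In *algorithm configuration* (AC), one selects the parameters of an algorithm by running it on $m$ instances drawn from an unknown distribution. Model-based configurators such as SMAC [1] alternate between fitting a random forest to the runs observed so far and searching that forest for the next parameter to try. The same instances are reused in every round, so the final parameter could overfit them.

Chen, Yao and Yin [2] studied a version of this procedure in which the search is a Metropolis–Hastings chain at a fixed temperature $\tau$. Their main result [2, Theorem 5] bounds the expected generalization error by a constant times

$$\sqrt{T_{\mathsf{iter}}\,(\varepsilon_{\mathsf{Stab}}+\varepsilon_{\mathsf{MH}})}.\tag{1}$$

Here $T_{\mathsf{iter}}$ counts the iterations, $\varepsilon_{\mathsf{Stab}}$ measures the sensitivity of the forest to one instance, and $\varepsilon_{\mathsf{MH}}$ measures the distance of the chain from equilibrium. Each quantity comes from a separate part of a long proof, which suggests a question:

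*How much of the configurator must be analyzed to prove that it generalizes?*

We show that one inequality about its last local search is enough.

### 1.1 Limitations of previous work

**Uniform convergence guarantees** control all parameters simultaneously. They require structure in the algorithm being tuned [3, 4], or else a finite parameter space or a Lipschitz performance metric [5].

**The stability guarantee** of [2] needs none of these assumptions. Its proof, the only one we know of, has five components:

- Rademacher complexity and VC-dimension bounds for the mean and variance predicted by the forest;
- a Lipschitz estimate for the acquisition function;
- a multiplicative convergence theorem for Metropolis–Hastings chains;
- a Kullback–Leibler comparison of the trajectories on two neighboring datasets, followed by Pinsker's inequality;
- a reduction from generalization to stability.

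**Guarantees for Markov processes** are the closest to ours in method. Harel et al. [6] bound the generalization error, at every time, of a time-homogeneous Markov training process with a Gibbs stationary distribution. Their application is Langevin dynamics. A configurator as a whole does not have this form, because its target distribution is refitted in every round. Their bound [6, Theorem 2.7] also has a $\log m$ under the square root. As stated, it therefore does not yield (1), which is $O(m^{-1/2})$ for fixed $T_{\mathsf{iter}}$ when the forest is large and the chain is long.

### 1.2 Our contributions

**Main results.** We prove the theorem of [2] for the same configurator and under the same assumptions, by way of a stronger bound. Table 1 compares the two.

**Theorem 1** (Informally, Theorem 3)**.** *A model-based configurator whose local search runs at temperature $\tau$ has expected generalization error at most $\sqrt{(1+1/\tau)/m}$ on $m$ sampled instances.*

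Table 1: The two bounds, with $\tau$ and the other constants of [2] held fixed. The forest has $Q$ trees, and there are $n$ parameters and $d$ instance features.

| Reference | Expected error | Objects analyzed |
|---|---|---|
| Chen, Yao and Yin [2] | $\tilde O\Big(\sqrt{T_{\mathsf{iter}}\big(1/m+\sqrt{(n+d)/Q}+\varepsilon_{\mathsf{MH}}\big)}\Big)$ | All forests and chains, on two datasets |
| Theorem 3 | $O(1/\sqrt m)$ | The last chain, on one dataset |

**Our techniques.** We condition on everything that precedes the last local search. What remains is a Markov chain that starts from the uniform density $1$ and preserves a weight function $w$ with $1\le w\le e^{2/\tau}$. A density that starts below $w$ stays below $w$. Hence the output is at most $e^{2/\tau}$ times as likely to overfit as a uniformly random parameter, to which Hoeffding's inequality applies. None of the five components listed above is needed.

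Both principles behind this argument are known. The density bound is a special case of Harel et al. [6, Corollary 2.5], who build on Cover's second law for Markov processes [7]. In the sampling literature, it is the familiar fact that a warm start stays warm (see, e.g., [8]). Passing from a density bound to generalization is the change of measure behind the max-information bounds of Dwork et al. [9] and the maximal leakage bounds of Esposito, Gastpar and Issa [10]. Our contribution is to observe that these principles, applied to the last iteration alone, give the entire theorem of [2]. We prove both directly.

### 1.3 Organization

Section 2 fixes notation. Section 3 describes the configurator and contains the theorem with its complete proof. Section 4 concludes. Appendix A, which the proof does not use, discusses the constant in front of (1).

## 2 Preliminaries

### 2.1 Problem formulation

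**Notations.** We write $[m]=\{1,\dots,m\}$. Integrals without limits are over the parameter space $[0,1]^n$, which has volume one. All functions are assumed measurable.

**Formulation of algorithm configuration.** Running the target algorithm with parameter $\theta\in[0,1]^n$ on instance $I$ with random seed $\xi$ has cost $u(\theta,I,\xi)\in[0,1]$. The sample $Z=(I_i,\xi_i)_{i\in[m]}$ consists of independent draws from a distribution $\mathcal D\times\Xi$. Define

$$\mathsf{Gap}(\theta)=\mathop{\mathbb E}_{I\sim\mathcal D,\,\xi\sim\Xi}[u(\theta,I,\xi)]-\frac1m\sum_{i=1}^m u(\theta,I_i,\xi_i).$$

The *generalization error* of $\theta$ is $|\mathsf{Gap}(\theta)|$. It will not matter whether the seeds $\xi_i$ are fresh or were already used during configuration.

### 2.2 Concentration for a fixed parameter

**Theorem 2** (Hoeffding [11])**.** *If $\bar X$ is the average of $m$ independent random variables with values in $[0,1]$, then $\Pr[|\bar X-\mathbb E\bar X|\ge\varepsilon]\le 2e^{-2m\varepsilon^2}$ for every $\varepsilon>0$.*

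In particular, $\Pr[|\mathsf{Gap}(\theta)|\ge\varepsilon]\le 2e^{-2m\varepsilon^2}$ for each fixed $\theta$.

## 3 Generalization Guarantees

### 3.1 Model-based algorithm configuration

We recall the configurator of [2, Section 3.1].

> **Algorithm 1** The model-based configurator of [2].
>
> 1. Choose $T_{\mathsf{init}}$ initial parameters and run each of them on $I_1,\dots,I_m$.
> 2. Repeat $T_{\mathsf{iter}}\ge1$ times: fit a surrogate model to all runs so far, obtain a new parameter by local search on the acquisition function, run it on $I_1,\dots,I_m$, and update the incumbent (the best parameter so far).
> 3. Return the parameter $\tilde\theta$ produced by the last local search.

We write $T_{\mathsf{total}}=T_{\mathsf{init}}+T_{\mathsf{iter}}$.

**Surrogate models.** The forest has an even number $Q$ of trees. Each is trained on the runs of $m_{\mathsf{bag}}\ge1$ randomly chosen instances and predicts a cost in $[0,1]$. Let $f_{ki}$ be the prediction of tree $k$ from the parameter $\theta$ and the $d$ features of $I_i$, and let $\bar f_i=\frac1Q\sum_k f_{ki}$. The predicted mean and variance at $\theta$ are [2, Appendix B.4]

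$$\mu(\theta)=\frac1m\sum_{i=1}^m\bar f_i,\qquad \sigma^2(\theta)=\frac1{mQ}\sum_{i=1}^m\sum_{k=1}^{Q/2}(f_{2k-1,i}-f_{2k,i})^2+\frac1{m(m-1)}\sum_{i<j}(\bar f_i-\bar f_j)^2.$$

Each of the two terms of $\sigma^2$ is at most $1/2$, so $\mu(\theta),\sigma(\theta)\in[0,1]$. The analysis in [2] also assumes a positive lower bound $\sigma_{\min}\le 1$ on the predicted variance. We need $\sigma_{\min}$ only to state their bound.

**Acquisition functions.** Let $\hat l_{\mathsf{inc}}\in[0,1]$ be the empirical cost of the incumbent. The *expected improvement* is

$$\mathsf{EI}(\theta)=\mathop{\mathbb E}_{G\sim\mathcal N(0,1)}\big[\max\{\hat l_{\mathsf{inc}}-\mu(\theta)-\sigma(\theta)G,\,0\}\big].$$

All that we will use about the forest and the earlier iterations is

$$0\le\mathsf{EI}(\theta)\le1+\mathbb E|G|\le2.\tag{2}$$

**Local search.** Each search uses fresh randomness. It starts at a uniformly random point of $[0,1]^n$ and returns its position after $T_{\mathsf{MH}}$ Metropolis–Hastings steps, with target density proportional to $e^{\mathsf{EI}/\tau}$ on $[0,1]^n$. A step from $x$ proposes $y\sim\mathcal N(x,\Delta\cdot\mathrm{Id})$ and accepts it with probability $\min\{1,e^{(\mathsf{EI}(y)-\mathsf{EI}(x))/\tau}\}$. Proposals outside the cube, where the target density vanishes, are rejected.

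### 3.2 The main theorem

**Theorem 3.** *For every $\tau>0$, the output $\tilde\theta$ of Algorithm 1 satisfies*

$$\mathbb E\,|\mathsf{Gap}(\tilde\theta)|\;\le\;\sqrt{\frac{1+1/\tau}{m}}\;\le\;\sqrt{1+\tau}\cdot\sqrt{T_{\mathsf{iter}}\,(\varepsilon_{\mathsf{Stab}}+\varepsilon_{\mathsf{MH}})},\tag{3}$$

*where*

$$\varepsilon_{\mathsf{Stab}}=\frac1{\tau\sigma_{\min}}\left(\frac{m_{\mathsf{bag}}}m+\sqrt{\frac{(n+d)\log(Q\,T_{\mathsf{total}}\,m_{\mathsf{bag}})}Q}\right),$$

$$\varepsilon_{\mathsf{MH}}=\exp\left(-\frac{T_{\mathsf{MH}}}{\sqrt{(2\pi\Delta)^n}}\exp\left(-\frac n{2\Delta}-\frac1\tau\right)+\frac1\tau\right).$$

*Moreover, for every $\varepsilon>0$,*

$$\Pr\big[|\mathsf{Gap}(\tilde\theta)|\ge\varepsilon\big]\le2\exp\big(2/\tau-2m\varepsilon^2\big).\tag{4}$$

**Remark 4.** Two comments relate this statement to [2].

- The inequality between the two ends of (3) is [2, Theorem 5], with its constant made explicit. The temperature is treated as a constant there [2, Remark 6]. Our factor $\sqrt{1+\tau}$ is at most $\sqrt2$ for all $\tau\le1$, and Appendix A shows that its growth as $\tau\to\infty$ cannot be avoided.
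- The middle expression in (3) tends to zero as $m\to\infty$ even when $Q$ and $T_{\mathsf{MH}}$ stay fixed, whereas (1) does not. At the temperature $\tau=0.1$ used in the experiments of [2], it equals $\sqrt{11/m}$.

*Proof of Theorem 3.*

**Step 1: The density of the output.** Condition on $Z$ and on everything the configurator does before its last local search. Then $w=e^{\mathsf{EI}/\tau}$ is a fixed function, and $1\le w\le e^{2/\tau}$ by (2).

Let $q(x,y)=q(y,x)$ be the proposal density. From $x$, the chain jumps to $y\in[0,1]^n$ with density $a(x,y)=q(x,y)\min\{1,w(y)/w(x)\}$, and stays at $x$ with probability $r(x)=1-\int a(x,y)\,\mathrm dy\ge0$. Note that $w(x)a(x,y)=q(x,y)\min\{w(x),w(y)\}$ is symmetric in $x$ and $y$.

Let $p_k$ be the density of the chain after $k$ steps. We have $p_0=1\le w$, and if $p_k\le w$, then

$$p_{k+1}(y)=\int p_k(x)a(x,y)\,\mathrm dx+p_k(y)r(y)\le\int w(y)a(y,x)\,\mathrm dx+w(y)r(y)=w(y).$$

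By induction, the conditional density $p=p_{T_{\mathsf{MH}}}$ of $\tilde\theta$ satisfies $p\le w\le e^{2/\tau}$.

**Step 2: The tail bound.** We now average over the conditioning. By Step 1, Fubini's theorem and Theorem 2,

$$\Pr\big[|\mathsf{Gap}(\tilde\theta)|\ge\varepsilon\big]=\mathbb E\int p(\theta)\,\mathbf 1\{|\mathsf{Gap}(\theta)|\ge\varepsilon\}\,\mathrm d\theta\le e^{2/\tau}\int\Pr\big[|\mathsf{Gap}(\theta)|\ge\varepsilon\big]\,\mathrm d\theta\le2e^{2/\tau-2m\varepsilon^2}.$$

This is (4).

**Step 3: The expectation.** Put $X=m\,\mathsf{Gap}(\tilde\theta)^2$. By (4), $\Pr[X\ge1/\tau+s]\le2e^{-2s}$ for $s\ge0$, so

$$\mathbb EX\le\frac1\tau+\int_0^\infty2e^{-2s}\,\mathrm ds=\frac1\tau+1.$$

The first inequality of (3) follows because $\mathbb E|\mathsf{Gap}(\tilde\theta)|\le\sqrt{\mathbb EX/m}$. The second is equivalent to $T_{\mathsf{iter}}(\varepsilon_{\mathsf{Stab}}+\varepsilon_{\mathsf{MH}})\ge1/(\tau m)$, which holds because $T_{\mathsf{iter}}\ge1$, $m_{\mathsf{bag}}\ge1$ and $\sigma_{\min}\le1$. □

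## 4 Conclusion and Future Research

The generalization bound of Chen, Yao and Yin follows from a pointwise bound on the density of the last local search. The surrogate enters only through (2). The bound $\sqrt{(1+1/\tau)/m}$ and the tail bound (4) therefore hold for any surrogate model and any rule for allocating runs, provided the last search is unchanged and its acquisition function takes values in $[0,2]$.

The proof also exposes a limitation of the model. By Step 1, the output falls in a given set of volume $v$ with probability at most $e^{2/\tau}v$, so reaching a small region of good parameters requires a low temperature. Both (1) and our bound are vacuous once $\tau\le1/m$. It remains open to explain generalization in that regime, which includes the greedy search used by SMAC.

## References

[1] F. Hutter, H. H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. In *Learning and Intelligent Optimization*, pages 507–523, 2011.

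[2] Z. Chen, H. Yao, and X. Yin. Generalization bounds for model-based algorithm configuration. In *Advances in Neural Information Processing Systems*, volume 38, 2025.

[3] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3):992–1017, 2017.

[4] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design. In *Symposium on Theory of Computing*, pages 919–932, 2021.

[5] S. Liu, K. Tang, Y. Lei, and X. Yao. On performance estimation in automatic algorithm configuration. In *AAAI Conference on Artificial Intelligence*, pages 2384–2391, 2020.

[6] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In *Advances in Neural Information Processing Systems*, volume 38, 2025. arXiv:2505.19087.

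[7] T. M. Cover. Which processes satisfy the second law? In *Physical Origins of Time Asymmetry*. Cambridge University Press, 1994.

[8] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4(4):359–412, 1993.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems*, volume 28, 2015. arXiv:1506.02629.

[10] A. R. Esposito, M. Gastpar, and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 67(8):4986–5004, 2021. arXiv:1912.01439.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

## A The Constant at High Temperatures

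We show that the factor $\sqrt{1+\tau}$ in (3) has the right order in $\tau$ for fixed $\sigma_{\min}$. In this appendix, the variance assumption of [2] is enforced by raising any smaller predicted variance to $\sigma_{\min}$, which preserves (2).

**Proposition 5.** *Fix $\tau$ and $\sigma_{\min}$. Suppose that $\mathbb E|\mathsf{Gap}(\tilde\theta)|\le C\sqrt{T_{\mathsf{iter}}(\varepsilon_{\mathsf{Stab}}+\varepsilon_{\mathsf{MH}})}$ for all AC problems and all values of the remaining settings. Then $C\ge\sqrt{\tau\sigma_{\min}/12}$.*

*Proof.* Let $I$ be uniform on $\{0,1\}$ and let $u(\theta,I,\xi)=I$. Then $Y=\mathsf{Gap}(\tilde\theta)=\frac12-\frac1m\sum_iI_i$, regardless of $\tilde\theta$. Its moments are $\mathbb EY^2=1/(4m)$ and $\mathbb EY^4=(3m^2-2m)/(16m^4)\le3/(16m^2)$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac1{\sqrt{12m}}.$$

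Take $T_{\mathsf{iter}}=m_{\mathsf{bag}}=1$ and let $Q,T_{\mathsf{MH}}\to\infty$. The assumed upper bound tends to $C/\sqrt{\tau\sigma_{\min}m}$, and the claim follows. □
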